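# A sharp tail condition for the convergence of a stochastic semisupervised clustering algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In semisupervised clustering (Sinkkonen and Kaski, 2002) the data are independent pairs $(x,c)$. Here $x\in\mathbb R^n$, and $c$ is one of $N_c$ classes, each of positive probability. A set of $N$ clusters is fitted by minimizing

$$C(\theta)=\sum_j E\{y_j(x)\,D(p(c|x),\psi_j)\},\qquad y_j(x)=\frac{\exp(x^T\theta_j/\|\theta_j\|)}{\sum_l\exp(x^T\theta_l/\|\theta_l\|)},\qquad \psi_{ji}=\frac{\exp\gamma_{ji}}{\sum_k\exp\gamma_{jk}},\tag{1}$$

where $D$ is the Kullback–Leibler divergence and $\theta=(\theta_1,\dots,\theta_N,\gamma_1,\dots,\gamma_N)$. The concentration parameter of the membership functions $y_j$ has been absorbed into $x$.

The on-line algorithm keeps each $\theta_j$ at unit length. At step $t$ it receives a sample $x$ of class $i$, draws two independent indices $j,l$ with probabilities $y_1(x),\dots,y_N(x)$, and updates

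$$\theta_l\leftarrow\theta_l-\alpha(t)\,(x-(x^T\theta_l)\theta_l)\log\frac{\psi_{ji}}{\psi_{li}},\qquad \gamma_l\leftarrow\gamma_l-\alpha(t)(\psi_l-e_i).\tag{2}$$

The vector $\theta_l$ is then normalized. Throughout the paper the initial value is deterministic, $\alpha(t)=at^{-\beta}$ with $a>0$ and $1/2<\beta\le1$, and all the moments $m_k=E(1+\|x\|)^k$ are finite.

Kaski (2000) showed that the cost converges and that its gradient tends to zero. This leaves open whether the clusters themselves converge. The answer turns out to depend on the tails of the data, and Gaussian tails are not light enough.

The same question will be treated for *networks*. By this is meant a feedforward network with tanh, logistic or softplus units, fitted to a bounded response by stochastic gradient descent on the squared error, with independent samples and steps $\alpha(t)$.

**Theorem 1.** *Let $2/3<\beta\le1$ and*

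$$\sum_{k\ge1}\frac1{k\,m_k^{1/k}}=\infty.\tag{3}$$

*Then the parameters of (2) converge to a critical point with probability one. The weights of a network converge with probability one on the event that they stay bounded.*

Let $C_0$ be the cost when every $\psi_j$ equals the marginal distribution of $c$, and let $C_*=\inf C$. Then $C_0-C_*$ is the largest mutual information between cluster and class that the model can reach.

**Theorem 2.** *Let $n\ge3$, $N=2$ and $0<\eta<1$. Assume that $x$ has an even density with $p(x)\ge e^{-H(\|x\|)}$, where $H$ is nondecreasing and*

$$\int^\infty\frac{\log H(u)}{u^2}\,du<\infty.\tag{4}$$

*Then there is a two-class distribution $1/4\le p(c|x)\le3/4$, smooth if $p(x)$ is smooth, such that $C_*<C_0$ and the following holds for every $a>0$, every $1/2<\beta<1$ and every initial value. With probability one on the event*

$$\lim_t C(\theta(t))<C_0-\eta\,(C_0-C_*),\tag{5}$$

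*the cost tends to $C_*$, the sum $\theta_1+\theta_2$ tends to zero, and the limit points of $\theta_1$ form a whole circle. If the initial cost is below the right side of (5), this event has probability $1-O(a^2)$ as $a\to0$.*

For these labels, almost every run that gains more than a fraction $\eta$ of the attainable information gains all of it, and never settles. The circle contains orthogonal vectors. With standard Gaussian data the algorithm therefore keeps returning arbitrarily close to two statistically independent clusterings.

**Theorem 3.** *Let $n\ge3$, and let $p(x)$ be as in Theorem 2 and rotation invariant. For the single neuron $\tanh(w^Tx)$ there are a bounded response and a nonempty open set of initial weights with the following property. For $1/2<\beta<1$, with probability $1-O(a^2)$, the weights stay bounded and their limit points form a circle.*

For regular tails, (3) and (4) are complementary.

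**Corollary 4.** *Let $n\ge3$, $2/3<\beta<1$ and $p(x)=e^{-H(\|x\|)}$. Assume that $H$ is continuous and nondecreasing, and that $H(u)/u$ is nondecreasing for large $u$. The following are equivalent.*

*(a) $\int^\infty u^{-2}\log H(u)\,du=\infty$.*

*(b) The parameters of (2) converge with probability one, for all $N$, $p(c|x)$, $a$ and initial values.*

*(c) The weights converge with probability one on the event that they stay bounded, for all networks, bounded responses, $a$ and initial values.*

For example, $H(u)=e^u$ and $H(u)=\exp(u/\log u)$ guarantee convergence. No power of $u$ does, and neither does $\exp(u/\log^2u)$. The labels in Theorems 2 and 3 are constructed for the purpose, and no claim is made that they are typical.

Convergence of stochastic gradient iterates under a Łojasiewicz inequality was proved by Tadić (2015) for $\beta>3/4$ and by Dereich and Kassing (2024) for $\beta>2/3$; see also Qiu et al. (2024), and Kranz et al. (2025) for gradient flows. The closest earlier result is that of Dereich and Kassing, who verify the inequality for analytic networks with compactly supported data. Corollary 4 determines how far compact support of the inputs can be relaxed for the networks above.

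Smooth functions with spiralling gradient lines are classical (Palis and de Melo, 1982; Absil et al., 2005), and the spiral used below is of that kind. The difficulty is to obtain one exactly, as the expected loss of a fixed analytic model with a given input distribution. Approximation is not enough, since an arbitrarily small error can destroy the spiral. The construction exploits the slow decay of the orthogonal expansion of a sigmoid, which Goel et al. (2020) used for lower bounds in learning. The integral (4) is the log-log integral of Levinson (1940).

The argument has six parts:

- (i) The parameters stay bounded.
- (ii) Under (3) the cost is quasianalytic, which forces convergence.
- (iii) Under (4) the labels can prescribe the cost on a sphere.
- (iv) A flat spiral keeps a noisy algorithm turning.
- (v) Such a spiral occurs in both models.
- (vi) The two tail conditions meet.

The letter $K$ denotes constants that may change from line to line, and $\mathcal P(t)$ is the history before step $t$.

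## 2 The parameters stay bounded and their limit points are critical

Up to an additive constant, $C=-\sum_{l,i}\pi_{li}\log\psi_{li}$, where $\pi_{li}=E\{y_l(x)1_{c=i}\}$. Since $y_l\ge e^{-2\|x\|}/N$, all the $\pi_{li}$ exceed some $\epsilon_0>0$ that does not depend on $\theta$.

The algorithm preserves the norms $\|\theta_l\|=1$ and the sums $\sum_i\gamma_{li}$. The sums may be taken to be zero. Denote the resulting state space by $\mathcal M$. The sublevel sets of $C$ in $\mathcal M$ are compact.

Write the step (2) as $-\alpha h$ and the normalization as $r$. Differentiation of (1) shows that $h$ is an unbiased gradient, and its component $h^l$ acting on $\theta_l$ is orthogonal to $\theta_l$. Hence

$$\theta(t+1)=\theta(t)-\alpha h+r,\qquad E\{h|\mathcal P(t)\}=\nabla C,\qquad \|r\|\le\min(\alpha\|h\|,\alpha^2\|h\|^2),\tag{6}$$

and $\|h\|\le K(1+\|x\|)$ on compact sets of parameters. The single neuron satisfies the same relations, with $r=0$ and $\mathcal M=\mathbb R^n$.

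Put $\pi_l=\sum_i\pi_{li}$. The numbers $\pi_l\psi_{li}-\pi_{li}$ sum to zero over $i$, so

$$\gamma_l^T\nabla_{\gamma_l}C=\sum_i(\pi_l\psi_{li}-\pi_{li})\log\psi_{li}\ge-\log N_c+\epsilon_0\,(\max_i\gamma_{li}-\min_i\gamma_{li}).$$

This is positive when $\|\gamma_l\|$ exceeds some $R$. The function $W=(\|\gamma_l\|-R)_+^2$ has a 2-Lipschitz gradient, and therefore $E\{W(t+1)|\mathcal P(t)\}\le W(t)+2\alpha^2(t)$. By supermartingale convergence, $\gamma_l$ is bounded with probability one.

Two results of Dereich and Kassing (2024) will be used. Let $f\in C^2(\mathbb R^d)$ and
$$X(t+1)=X(t)-\alpha(t)(d_t+\xi_t),$$
with $d_t$ predictable and $\xi_t$ martingale differences. Consider the event that $X(t)$ and $E\{\|\xi_t\|^4|\mathcal P(t)\}$ are bounded and that, for some finite random $K$,
$$\|d_t\|\le K\|\nabla f(X(t))\|,\qquad \|\nabla f(X(t))\|^2\le K\,d_t^T\nabla f(X(t)).$$
With probability one on this event:

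* **(DK1)** The sequence $f(X(t))$ converges, and $\nabla f(X(t))\to0$.
* **(DK2)** The sequence $X(t)$ converges, provided that $\beta>2/3$ and that near each critical point $X_0$ a Łojasiewicz inequality $|f-f(X_0)|^{b}\le K\|\nabla f\|$ holds with some $b<1$.

The term $r$ is not of the permitted form, but it can be removed. Let $\tilde\theta_l(1)=\theta_l(1)$ and
$$\tilde\theta_l(t+1)=\tilde\theta_l(t)-\alpha\|\tilde\theta_l(t)\|h^l.$$
Then $\tilde\theta_l/\|\tilde\theta_l\|=\theta_l$, and $\|\tilde\theta_l\|^2=\prod_t(1+\alpha^2\|h^l\|^2)$ increases to a finite limit with probability one.

Let $\hat C$ be the cost (1) with the unnormalized scores $x^T\theta_j$. Let $\rho$ be a positive semialgebraic $C^2$ function that is constant near zero and satisfies $\rho(u)=u$ for $u\ge1/2$. Set

$$f(\tilde\theta,\gamma)=\hat C\big(\tilde\theta_1/\rho(\|\tilde\theta_1\|),\dots,\tilde\theta_N/\rho(\|\tilde\theta_N\|),\gamma\big).\tag{7}$$

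The drift $d_t$ of $\tilde\theta_l$ is $\|\tilde\theta_l\|^2\nabla_{\tilde\theta_l}f$, so the event above has probability one. By (DK1) the cost converges and every limit point of $\theta(t)$ is critical. This recovers the conclusion of Kaski (2000).

A confinement estimate will also be needed.

**Lemma 5.** *Let $\mathcal K$ be a compact, relatively open subset of $\{\theta\in\mathcal M:C\le C_1\}$. If $\theta(1)\in\mathcal K$ and $C(\theta(1))<C_1$, then the process (6) stays in $\mathcal K$ with probability $1-O(a^2)$.*

*Proof.* Choose a small $d_0>0$, less than the distance from $\mathcal K$ to the rest of the sublevel set. By Chebyshev's inequality, a step longer than $d_0$ is ever taken from $\mathcal K$ with probability at most $K\sum\alpha^2$.

A shorter step from $\mathcal K$ increases $C$ by at most
$$-\alpha\nabla C^T(h-\nabla C)+K\alpha^2(1+\|x\|)^2.$$
By the inequalities of Doob and Markov, the partial sums of these terms up to the exit time reach $C_1-C(\theta(1))$ with probability at most $K\sum\alpha^2$. ∎

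## 3 Light tails make the parameters converge

Let $1\le M_0\le M_1\le\dots$, with $M_k/k!$ log-convex. The Denjoy–Carleman class $\mathcal C(M)$ consists of the smooth functions whose derivatives of order $k$ are locally bounded by $K^{k+1}M_k$. It contains the analytic functions and is closed under products and composition (Bierstone and Milman, 2004). Two further facts are needed.

- If $\sum M_k/M_{k+1}=\infty$, the restrictions of the functions in $\mathcal C(M)$ to compact boxes are definable in one polynomially bounded o-minimal structure (Rolin et al., 2003).
- A $C^1$ function definable in such a structure satisfies the Łojasiewicz inequality near every point (Kurdyka, 1998).

Fix a compact set of real parameters, and perturb them by complex numbers of size at most $1/(K(1+\|x\|))$. For large $K$ the scores $x^T\theta_j$ have imaginary parts at most one. Consequently
$$\Big|\sum_le^{x^T\theta_l}\Big|\ge\cos(1)\sum_l|e^{x^T\theta_l}|,$$
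and the sample loss $-\sum_jy_j\log\psi_{ji}$ of $\hat C$ is holomorphic and bounded.

In a network, the real activations are $O(1+\|x\|)$, and the three activation functions have bounded derivatives in the strip $|\operatorname{Im}z|\le1$. By induction over the layers, the perturbation moves every input of a unit by at most one if $K$ is large. The sample loss is therefore holomorphic and bounded by $K(1+\|x\|)^2$.

In both cases Cauchy's estimates bound the derivatives of order $k$ of the sample loss by $K^{k+1}k!\,(1+\|x\|)^{k+2}$. The expected loss thus belongs to $\mathcal C(M)$ with $M_k=k!\,m_{k+2}$. The moments are log-convex by the Cauchy–Schwarz inequality.

Carleman's inequality, applied to the numbers $m_{j-1}/(jm_j)$, gives

$$\sum_k\frac1{k\,m_k^{1/k}}\le\sum_k(k!\,m_k)^{-1/k}\le e\sum_j\frac{m_{j-1}}{j\,m_j}.$$

Hence (3) implies $\sum M_k/M_{k+1}=\infty$. The loss of a network and the function (7) are then locally definable, so they satisfy the Łojasiewicz inequality. Theorem 1 follows from (DK1) and (DK2).

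## 4 Heavier tails let the labels prescribe the cost on a sphere

In Sections 4–6, $n\ge3$ and $p(x)$ is as in Theorem 2. Let $S$ be the unit sphere and $\mathbb B$ the closed ball of radius two. Write $w=\varrho\omega$ with $\omega\in S$. Functions on $S$ are identified with their homogeneous extensions of degree zero.

The *Cauchy data* of a function on $\mathbb B$ are its values and its radial derivative on $S$. The $C^2$ norm is the largest of the suprema of the value, the gradient norm and the operator norm of the Hessian.

The labels will enter the cost through

$$g_\mu(w)=\int\tanh(w^Tx)\,\mu(x)\,dx,\qquad\mu=qp,\tag{8}$$

where $q$ is bounded and odd. The function $g_\mu$ is smooth, and $\|g_\mu\|_{C^2}\le K\|q\|_\infty$.

**Proposition 6.** *There are a Banach space $\mathcal A$ of odd continuous functions on $S$, whose norm dominates the supremum norm, and numbers $1\le v_1\le v_2\le\dots$ with $\sum1/(jv_j)<\infty$, such that:*

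*(a) $\mathcal A$ contains all odd functions on $S$ of class $\mathcal C(M)$, where $M_j=j!\,v_1\cdots v_j$.*

*(b) Let $\Gamma\in C^2(\mathbb B)$ be odd, with Cauchy data in $\mathcal A$, and let $\epsilon>0$. Then there is a smooth odd $\mu$, with $\mu/p$ bounded, such that $g_\mu$ has exactly the Cauchy data of $\Gamma$ and $\|g_\mu-\Gamma\|_{C^2}\le\epsilon$.*

*Proof.* Replace $H(u)$ by $u+\int_u^{u+1}\max(H,1)$. This preserves the hypotheses and makes $H$ continuous, strictly increasing and at least $u$.

For $k$ at least some large $k_0$ put $u_k=H^{-1}(k)\le k$, and put $u_k=u_{k_0}$ for smaller $k$. Then $u_k\to\infty$ and

$$\sum_{k\ge k_0}\frac1{ku_k}=\int_{u_{k_0}}^\infty\frac1{u^2}\sum_{k_0\le k\le H(u)}\frac1k\;du.\tag{9}$$

The sum is therefore finite by (4). Let $T_i=\sum_{k\ge i}1/(ku_k)$ and $v_j=\max(1,\max_{i\le j}u_i\sqrt{T_i})$. Then
$$\sum_j\frac1{jv_j}\le\sum_j\frac{T_j-T_{j+1}}{\sqrt{T_j}}<\infty,\qquad \frac{v_j}{u_j}\to0.$$

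*Step 1: the multipliers.* Let $Y$ be a spherical harmonic of odd degree $m$. By the Funk–Hecke formula, with normalized measure on $S$,
$$\int_S\tanh(s\,\omega^T\omega')Y(\omega')\,d\omega'=\lambda_m(s)Y(\omega).$$
A multiplier is at most the supremum of its kernel, so $|\lambda_m(s)|\le1$ and $|s\lambda_m'(s)|\le1$.

Put $\nu=(n-2)/2>0$ and $a_j=\pi(j+\frac12)/s$. Partial fractions give

$$\tanh(sz)=\frac2s\sum_{j\ge0}\frac z{z^2+a_j^2}=\frac2s\sum_{j\ge0}\int_0^\infty e^{-a_j\xi}\sin(\xi z)\,d\xi,$$

uniformly for $-1\le z\le1$. The multiplier of $\sin(\xi z)$ is $(-1)^{(m-1)/2}\xi^{-\nu}J_{m+\nu}(\xi)$, times a positive constant depending only on $n$ (Stein and Weiss, 1971, Chapter IV).

Now $\xi^{-\nu}$ is a constant multiple of $\int_0^\infty y^{\nu-1}e^{-y\xi}dy$, and (Watson, 1944, §13.2)
$$\int_0^\infty e^{-y\xi}J_{m+\nu}(\xi)\,d\xi=\frac{e^{-(m+\nu)\operatorname{arsinh}y}}{\sqrt{1+y^2}}.$$
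It follows that, with a constant $K_n>0$,

$$(-1)^{(m-1)/2}\lambda_m(s)=\frac{K_n}s\sum_{j\ge0}\int_0^\infty y^{\nu-1}\,\frac{e^{-(m+\nu)\operatorname{arsinh}(a_j+y)}}{\sqrt{1+(a_j+y)^2}}\,dy.$$

In particular, $\lambda_m$ has a fixed strict sign on $s>0$. For $s\ge1$, keeping only $j=0$ and $y\le1/m$ gives
$$|\lambda_m(s)|\ge K^{-1}s^{-1}m^{-\nu}e^{-2m/s}.$$

For an upper bound, note that $|\tanh(sz)|\le1$ when $|\operatorname{Im}z|\le\pi/(4s)$. By Bernstein's approximation theorem, for $s\ge1$ the kernel is within $Kse^{-m/(2s)}$ of a polynomial of degree less than $m$ on $[-1,1]$. Such a polynomial has multiplier zero.

Fix a smooth $\chi\ge0$, supported in $[1,2]$, with $\int\chi(\tau)\,d\tau/\tau=1$. Set $\Lambda_m(s)=\int\lambda_m(s\tau)\chi(\tau)\,d\tau/\tau$. Then

$$K^{-1}s^{-1}m^{-\nu}e^{-2m/s}\le|\Lambda_m(s)|\le Ks\,e^{-m/(4s)}\qquad(s\ge1).\tag{10}$$

Moreover, with $|S|$ the area of the sphere,

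$$\mu(x)=\frac{\chi(\|x\|/s)\,Y(x/\|x\|)}{|S|\,\|x\|^n}\quad\text{gives}\quad g_\mu(\varrho\omega)=\Lambda_m(s\varrho)Y(\omega).\tag{11}$$

The Cauchy data of this function are $(\Lambda_m(s),s\Lambda_m'(s))\,Y$.

*Step 2: exact Cauchy data.* For large $m$, let $k=k(m)$ be the least integer with $m\le ku_k$. Then $m\le k^2$, $m/k\le u_k$ and $m/k\to\infty$.

Put $\ell(y)=\log|\Lambda_m(e^{-y}m/k)|\le0$. By (10), for $1\le y\le6$,

$$-2ke^y-O(\log k)\le\ell(y)\le-ke^y/4+O(\log k).$$

For large $m$ this gives $\ell\ge-15k$ on $[1,2]$ and $\ell(6)\le-100k$. By the mean value theorem there are $y_1\in[1,2]$ and $y_2\in[2,6]$ with $|\ell'(y_1)|\le15k$ and $|\ell'(y_2)|\ge21k$.

Let $s_i=e^{-y_i}m/k$. The matrix with columns $(\Lambda_m(s_i),s_i\Lambda_m'(s_i))$ has entries of modulus at most one. Its determinant has modulus
$$e^{\ell(y_1)+\ell(y_2)}\,|\ell'(y_1)-\ell'(y_2)|\ge e^{-Kk}.$$

Every pair $(Y,Y')$ of harmonics of degree $m$ is therefore the Cauchy data of $g_{\mu_m}$, where $\mu_m$ is a sum of two functions of the form (11). The support of $\mu_m$ lies in $e^{-6}m/k\le\|x\|\le u_k$, where $p\ge e^{-k}$. Hence

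$$\|\mu_m/p\|_\infty\le W_m(\|Y\|_\infty+\|Y'\|_\infty),\qquad W_m=e^{Kk(m)}.\tag{12}$$

For each of the finitely many remaining odd $m$, two independent columns exist as well. Otherwise $\Lambda_m$ would be a nonzero multiple of a power of $s$, whereas it is bounded and tends to zero at $s=0$. So the bound in (12) holds for these $m$ with some $W_m\ge1$.

Let $F_m$ denote the component of degree $m$ of an odd function $F$. Define $\mathcal A$ by the norm $\sum_mW_m\|F_m\|_\infty$. Summing the $\mu_m$ realizes any Cauchy data in $\mathcal A$, with $\|\mu/p\|_\infty$ at most the sum of their two norms. The supports move to infinity, so the sum is locally finite and $\mu$ is smooth.

*Step 3: proof of (a).* The spherical Laplacian $\Delta$ is the sum of the squares of the rotation fields $w_i\partial_l-w_l\partial_i$, $i<l$. By the chain rule, a product of $j$ such fields applied to $F\in\mathcal C(M)$ is a sum over the partitions of $\{1,\dots,j\}$. A partition with $i$ blocks contributes at most $K^{j+1}i!\,v_j^j$.

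There are at most $j^j$ ordered partitions. Hence $\|\Delta^{j/2}F\|_\infty\le K(Kjv_j)^j$ for even $j$. The eigenvalue of $-\Delta$ in degree $m$ is at least $m^2$, and $\|F_m\|_\infty\le Km^n\|F_m\|_2$.

Choose the even $j\in\{k-2,k-1\}$, so that $ju_j<m$. Then

$$W_m\|F_m\|_\infty\le Ke^{Kk}m^n\,(Kv_j/u_j)^j.$$

Since $v_j/u_j\to0$ and $m\le k^2$, this is at most $e^{-k}\le e^{-\sqrt m}$ for large $m$. Thus $F\in\mathcal A$.

*Step 4: proof of (b).* Subtracting the function given by Step 2 reduces the claim to the case where $\Gamma$ has zero Cauchy data.

Consider the closure in $C^2(\mathbb B)$ of the functions $g_\mu$ with $\mu$ odd, smooth and compactly supported. It contains $w\mapsto\tanh(w^Tx)$ for each $x$, and hence all derivatives of this function with respect to $x$ at $x=0$. No odd Taylor coefficient of tanh vanishes. The closure therefore contains all odd polynomials, and so all odd $C^2$ functions. Choose such $\mu_i$ with $g_{\mu_i}\to\Gamma$.

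Let $PF(w)=\int_{SO(n)}F(Ow)\kappa(O)\,dO$, where $\kappa$ is a polynomial probability density. Concentrate $\kappa$ near the identity so that $\|P\Gamma-\Gamma\|_{C^2}\le\epsilon/2$. Then $g_{P\mu_i}=Pg_{\mu_i}\to P\Gamma$, and $P\Gamma$ has zero Cauchy data.

Because $\kappa$ is a polynomial, the Cauchy data of $g_{P\mu_i}$ lie in a fixed finite sum of spaces of harmonics. They therefore tend to zero in $\mathcal A$. Cancelling them by Step 2 changes $g_{P\mu_i}$ by $o(1)$ in $C^2$, which proves (b). ∎

## 5 A flat spiral keeps the algorithm turning

For $w_3>0$ and $(w_1,w_2)\ne0$, define

$$\varphi=\arg(w_1+iw_2),\qquad\delta=\arctan\frac{w_3}{\sqrt{w_1^2+w_2^2}}-\frac\pi4,\qquad\zeta=\frac{w_1^2+w_2^2+w_3^2}{\|w\|^2}.$$

The gradient of any function of $(\delta,\varphi)$ is orthogonal to $w$ and to $\nabla\zeta$. The circle of limit points will be
$$Z=\{\omega\in S:\delta=0,\ \zeta=1\}.$$
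Opposite points of $Z$ are orthogonal vectors.

For $\delta\ne0$ put

$$z=1/|\delta|,\qquad V=z+5\sin(\varphi-z).\tag{13}$$

The function $V$ has no critical points, since $\partial_\varphi V=0$ implies $\partial_zV=1$. Near $Z$, its first and second derivatives are $O(\delta^{-2})$ and $O(\delta^{-4})$, respectively.

Take the infinite convolution of uniform densities on intervals of lengths $1$ and $1/(jv_j)$, $j\ge1$. It is a compactly supported function in the class $\mathcal C(M)$ of Proposition 6 (Hörmander, 1990, Theorem 1.3.5). Being log-concave, it is positive exactly on an interval. After an affine change of variable, its primitive $A_0\in\mathcal C(M)$ equals zero on $(-\infty,0]$, equals one on $[2,\infty)$, and has $A_0'>0$ in between.

Put $B(\zeta)=A_0(2\zeta-1)/A_0(1)$. For $j\ge0$, consider the function $B(\zeta)A_0(V-7-j)$, whose second factor is defined as one at $\delta=0$. It is supported in $\{\zeta\ge1/2,\ |\delta|\le1/2\}$, and its second factor is constant near $\delta=0$. Its odd extension $G_j$ to $S$ is thus in $\mathcal C(M)$, and hence in $\mathcal A$.

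Choose $\epsilon_j$ proportional to $2^{-j}/(1+\|G_j\|_{\mathcal A})$, with sum one. Then $G=\sum\epsilon_jG_j$ belongs to $\mathcal A$. On the part of its support where $w_3>0$,

$$G=B(\zeta)A(V),\qquad A(V)=\sum_j\epsilon_jA_0(V-7-j).\tag{14}$$

Since $\epsilon_j=O(2^{-j})$, the function $G$ is smooth, and $\nabla(A\circ V)=O(|\delta|^L)$ for every $L$. Furthermore $A'>0$ wherever $A>0$, and $B'>0$ on $(1/2,1]$. So the only critical points of $G$ on $S$ with $G\ne0$ are those of $\pm Z$, where $G$ takes its extreme values $\pm1$.

It must be shown that the noise cannot carry the algorithm across the turns of this spiral to a point of $Z$.

**Lemma 7.** *Let $1/2<\beta<1$, and consider the process (6). Let $\delta$, an angle $\varphi$, and $U\ge0$ be smooth functions of the parameters near a compact set $\mathcal Z\subset\mathcal M$ on which $\delta=0$. Define $V$ by (13). Assume that on a compact neighbourhood $\mathcal N$ of $\mathcal Z$ in $\mathcal M$:*

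1. $\nabla U^T\nabla C\ge U/K$;
2. $|\nabla\delta^T\nabla C|\le K_L|\delta|^L+KU$ *for every $L$;*
3. $\nabla V^T\nabla C\le K\delta^{-2}U$ *where $\delta\ne0$;*
4. *the variance of $\nabla\delta^Th$ is at least $1/K$.*

*Then, with probability one on the event $\operatorname{dist}(\theta(t),\mathcal Z)\to0$, every angle is a limit point of $\varphi(t)$.*

*Proof.* Fix $t_0$, and let $\tau$ be the first time $t\ge t_0$ with $\theta(t)\notin\mathcal N$. It suffices to work on $\{\tau=\infty\}$. Extend $\delta$ and $U\ge0$ to smooth functions with compact support. Put
$$\sigma=\beta-1/2,\qquad\epsilon=\sigma/10,\qquad L=2/\epsilon.$$
All moments are finite, so $\|x(t)\|\le t^\epsilon$ eventually. The steps then have length $O(t^{\epsilon-\beta})$.

*The errors are summable.* By condition 1 and Taylor's formula, the numbers $\bar U(t)=E\{U(t)1_{t<\tau}\}$ satisfy
$$\bar U(t+1)\le(1-\alpha/K)\bar U(t)+K\alpha^2.$$
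Since $\beta<1$, we have $\alpha(t)-\alpha(t+1)=o(\alpha^2(t))$, and induction gives $\bar U(t)=O(\alpha(t))$. Therefore, with probability one on $\{\tau=\infty\}$,

$$\sum_tt^\sigma R_t<\infty,\qquad\text{where }R_t=\alpha U(t)+\alpha^2(1+\|x(t)\|)^2.\tag{15}$$

Let $\xi_t=\nabla\delta^T(h-\nabla C)$ for $t_0\le t<\tau$. For $t\ge\tau$, let the $\xi_t$ be independent random signs, which are added to the history. By condition 2,

$$\delta(t+1)-\delta(t)=-\alpha\xi_t+O(\alpha|\delta(t)|^L+R_t)\qquad(t_0\le t<\tau).\tag{16}$$

The martingale $\sum t^{\sigma/2}\alpha\xi_t$ is bounded in $L^2$, so it converges. Summation by parts shows that the tails of $\sum\alpha\xi_t$ are $o(t^{-\sigma/2})$.

*A fast approach has probability zero.* This step is in the spirit of Pemantle (1990). Let $\mathcal B$ be the event that $\tau=\infty$ and $|\delta(t)|\le t^{-\epsilon}$ for all large $t$. On $\mathcal B$, (15) and (16) give

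$$X_t:=\delta(t)-\sum_{s\ge t}\alpha(s)\xi_s=o(t^{-\sigma}).$$

Given $\mathcal P(t)$, the second moment of $X_t$ is at least $\delta(t)^2+t^{-2\sigma}/K$, by condition 4. Its fourth moment is at most $K(\delta(t)^4+t^{-4\sigma})$, by Burkholder's inequality. The Paley–Zygmund inequality therefore gives $b>0$ such that the events $\mathcal E_t=\{|X_t|\ge bt^{-\sigma}\}$ satisfy $P(\mathcal E_t|\mathcal P(t))\ge b$.

Since $P(\mathcal B|\mathcal P(t))\to1_{\mathcal B}$ in $L^1$, it follows that $P(\mathcal E_t\cap\mathcal B)\ge bP(\mathcal B)-o(1)$. The left side tends to zero, so $P(\mathcal B)=0$.

*The approach is therefore slow.* There are arbitrarily large $T$ with $|\delta(T)|\ge T^{-\epsilon}$. For every sufficiently large such $T$, the bound $|\delta|\ge(2T)^{-\epsilon}$ holds throughout $[T,2T]$.

Indeed, suppose that it fails at $t_2$, and let $t_1<t_2$ be the last earlier time with $|\delta|\ge T^{-\epsilon}$. The step from $t_1$ is $o(T^{-\epsilon})$. By (15) and (16), the remaining steps up to $t_2$ add up to $o(T^{-\sigma/2})+O(T^{-1})$. Together they cannot cover the gap $(1-2^{-\epsilon})T^{-\epsilon}$.

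Repeating the argument with $2T,4T,\dots$ gives $|\delta(t)|\ge t^{-\epsilon}/2$ for all large $t$.

*A slow approach must wind.* Along the late steps, the first two derivatives of $V$ are now $O(t^{2\epsilon})$ and $O(t^{4\epsilon})$. By condition 3,

$$V(t+1)-V(t)\ge-\alpha\nabla V^T(h-\nabla C)-Kt^{4\epsilon}R_t.$$

The last terms are summable by (15). The first terms, multiplied by the predictable indicator of $\{t<\tau,\ |\delta(t)|\ge t^{-\epsilon}/2\}$, are the increments of an $L^2$-bounded martingale. Hence

$$\inf_{t'\ge t}\,(V(t')-V(t))\to0.\tag{17}$$

Lift $\varphi(t)$ to the real line along the steps. The increments of $\varphi$ and $z$ tend to zero, and $z\to\infty$ on the event under consideration. If $\varphi$ is unbounded, the conclusion follows.

Otherwise $\vartheta=z-\varphi\to\infty$. For a large integer $j$, let $t<t'$ be the first late times at which $\vartheta$ exceeds $2\pi j-\pi/2$ and $2\pi j+\pi/2$. Since $V=\varphi+\vartheta-5\sin\vartheta$, (17) gives
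$$\varphi(t')-\varphi(t)\ge10-\pi-o(1)>2\pi.$$
The angle thus sweeps the whole circle infinitely often in this case too. ∎

## 6 The spiral occurs in clustering and in a single neuron

**Proof of Theorem 2.** Apply Proposition 6 to $\Gamma(w)=\varrho^3G(\omega)$ with $\epsilon=\eta/4$. Write $g=g_\mu$ and $q=\mu/p$, and define

$$p(c=\pm|x)=\frac{1\pm b\,q(x)}2,\qquad b=\frac1{2\|q\|_\infty}.$$

Put $w=(\theta_1-\theta_2)/2$ and $s=(\theta_1+\theta_2)/2$. These vectors are orthogonal, $\|w\|^2+\|s\|^2=1$, and $y_1=(1+\tanh w^Tx)/2$.

Because $p$ is even and $q$ is odd, $\pi_{1\pm}=\pi_{2\mp}=(1\pm bg(w))/4$. Thus

$$C=\text{const}-\frac14\sum_{j,i}\log\psi_{ji}-d\,g(w),\qquad d=\frac b4\log\frac{\psi_{1+}\psi_{2-}}{\psi_{1-}\psi_{2+}}.\tag{18}$$

For fixed $w$, the only critical point in $\gamma$ is the minimum, at $\psi_{ji}=2\pi_{ji}$. There $d$ has the sign of $g$, and $C=C_0-\Phi(bg)$, where
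$$\Phi(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big].$$
The function $\Phi$ is even and strictly convex, with $\Phi(0)=0$.

Since $w^T\nabla\Gamma=3\Gamma$, we have $|w^T\nabla g-3g|\le\eta$ in the unit ball. So $|g|$ increases strictly along rays wherever $|g|>\eta$. Its maximum over the unit ball is therefore attained on $S$ and equals one. Hence $C_*=C_0-\Phi(b)$.

Consider a critical point with $C<C_0-\eta\Phi(b)$. By convexity of $\Phi$ it has $|g|>\eta$, so $d\ne0$ and $\nabla g\ne0$. Criticality on the two spheres makes both $\theta_1$ and $\theta_2$ parallel to $\nabla g$. They are distinct, because $g(0)=0$. Thus $\theta_1=-\theta_2=w$, and $w$ is a critical point of $G$ with $G\ne0$. It follows that $w\in\pm Z$ and $C=C_*$.

These critical points form two disjoint circles $\mathcal Z_\pm$ in $\mathcal M$, which are exchanged by renumbering the clusters. By Section 2, on the event (5) all limit points lie in their union. The steps tend to zero, so the process approaches one of them, say $\mathcal Z_+$. It remains to check the conditions of Lemma 7 there, with $U=\|s\|^2$.

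By (18), for any function $F$ of $w$,

$$\nabla_\theta F^T\nabla_\theta C=-\frac d2\,\nabla F^T(I-ww^T-ss^T)\nabla g.\tag{19}$$

Near $\mathcal Z_+$, the factor $d$ is bounded above and bounded away from zero. Taking $F=1-\|w\|^2$, which equals $U$ on $\mathcal M$, the right side becomes $d\,U\,w^T\nabla g\ge U/K$. This is condition 1.

Next let $F$ be a function of $(\delta,\varphi)$. The Cauchy data agree exactly, so $\nabla g=\nabla\Gamma+O(U)$. By (14), the expression (19) equals

$$-\frac d2\,\varrho^3B(\zeta)\,\nabla F^T\nabla(A\circ V)+O(\|\nabla F\|\,U).\tag{20}$$

The choice $F=\delta$ gives condition 2. The choice $F=V$ gives condition 3, because $A'\ge0$.

Finally, on $\mathcal Z_+$ the variable $\nabla_\theta\delta^Th$ vanishes when the two drawn indices agree. When they differ it equals
$$\pm\tfrac12\,(x^T\nabla\delta)\log(\psi_{ji}/\psi_{li}),$$
which is almost surely nonzero. Both cases have positive probability, so the variance is positive. It is continuous in $\theta$, and condition 4 follows.

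By Lemma 7, the limit points of $\theta_1$ fill $Z$. The probability estimate is Lemma 5, applied to the whole sublevel set with $C_1$ between the initial cost and the right side of (5). ∎

**Proof of Theorem 3.** By rotation invariance, $\frac12E\tanh^2(w^Tx)$ is a smooth function $Q(\varrho)$. Let $\tilde G\in\mathcal A$ be the odd extension of $A_0(8\zeta-4)A_0(V-7)$, which equals one near $Z$. Let $\chi_0$ be smooth, zero near $0$ and one near $1$.

Apply Proposition 6, with $\epsilon=1$, to

$$\Gamma(w)=\chi_0(\varrho)\big[G(\omega)+\tilde G(\omega)\big(Q(\varrho)-(\varrho-1)^2\big)\big].$$

Let the response $c$ be $q(x)=\mu(x)/p(x)$ plus an independent random sign. Near $Z$ the loss is

$$C(w)=\tfrac12E(c-\tanh w^Tx)^2=\text{const}-G(\omega)+U-e(w),$$

where $U=(\varrho-1)^2$ and $e=g_\mu-\Gamma$.

The function $e$ is smooth and has zero Cauchy data. Hence $|e|\le U/2$ and $|\partial_\varrho e|\le|\varrho-1|$, and the tangential gradient of $e$ is $O(U)$. It follows that $\nabla U^T\nabla C\ge2U$, which is condition 1. For functions $F$ of $(\delta,\varphi)$, the product $\nabla F^T\nabla C$ has the form (20), with $d\varrho^3/2$ replaced by one. This gives conditions 2 and 3. The random sign gives condition 4.

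In a small compact neighbourhood $\mathcal N$ of $Z$, both the set of minima of $C$ and its set of critical points equal $Z$. For $C_1$ slightly above this minimum, $\mathcal K=\{w\in\mathcal N:C\le C_1\}$ lies in the interior of $\mathcal N$.

By Lemma 5, a run started in $\mathcal K$ with $C<C_1$ stays there with probability $1-O(a^2)$. By (DK1) it then approaches $Z$, and by Lemma 7 its limit points fill $Z$. ∎

## 7 The two tail conditions meet

Let $H$ be as in Corollary 4. Since $p$ is integrable, $H\to\infty$. The monotonicity of $H(u)/u$ then makes $H$ eventually strictly increasing and at least $u/K$. In particular, all moments are finite. If (a) fails, Theorems 2 and 3 show that (b) and (c) fail.

Assume (a). For large $k$ let $u_k=H^{-1}(k)\le Kk$. For $y\ge1$ we have $H(yu_k)\ge yk$, so

$$E\|x\|^k\le u_k^k+Ku_k^{k+n}\int_1^\infty y^{k+n-1}e^{-yk}\,dy\le Ku_k^{k+n}.$$

Thus $m_k^{1/k}\le Ku_k$. By the identity (9), condition (a) makes $\sum1/(ku_k)$ diverge. Hence (3) holds, and Theorem 1 gives (b) and (c). This proves Corollary 4.
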